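# When Matching Joint Training Forces Data Reconstruction: Limits of Statistics Aggregation with Random ReLU Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial-Temporal Statistics Aggregation (STSA) performs federated class-incremental learning by lifting $d$-dimensional embeddings to $M$ random ReLU features and aggregating their Gram matrices. We ask whether other statistics could give nearly the same ridge classifier while hiding the data or costing less. Suppose that $d\log^3d\le M\le\mathrm{poly}(d)$ and that the normalized ridge coefficient is at most one. Let the old tasks contain $n\gtrsim M\log M$ uniformly random unit embeddings, with at most a small multiple of $M^2/(d\log^3d)$ per client and stage. We prove that if a protocol has excess empirical ridge risk $\varepsilon\lesssim M/n$ for every final task of $n$ samples, then what it carries over from the old tasks determines almost all old embeddings, approximately and up to sign. The messages may be arbitrary and interactive. The attack is information-theoretic. For a constant ridge coefficient, the condition on $\varepsilon$ is sharp up to a constant, and the condition on the local sample size is sharp up to logarithms. If also $M\gtrsim d\log^4d$ and $\varepsilon\lesssim1/\log M$, the optimal worst-case upload for $K$ clients and $T$ stages of at most $M$ classes is $\min\{KTM^2,Md/\varepsilon\}$ bits, up to logarithms.

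## 1 Introduction

In Federated Class-Incremental Learning (FCIL), clients receive new classes in stages, and a server maintains one classifier for all classes seen so far. In the exemplar-free setting, the samples of a stage must be deleted when that stage ends, usually for reasons of privacy.

STSA (Guan et al., 2025) meets this requirement with a closed-form classifier. Clients pass frozen embeddings through a shared random ReLU layer and upload a Gram matrix and class sums. Adding these statistics over clients and stages reproduces joint ridge regression exactly. The variant STSA-E estimates the Gram matrix from class sums, and FedRAN (Arockiaraj et al., 2026) replaces it by a low-rank summary.

Two matters are left unresolved. ① **Disclosure.** Guan et al. argue, with support from an inversion experiment, that statistics mixing many samples are hard to invert. They suggest noise and secure aggregation as further protection. An attack on one statistic would not settle the matter, since another statistic might be safe. ② **Communication.** The Gram matrix has $M^2$ entries, but each feature vector has only $d$ degrees of freedom. Lower bounds for arbitrary $M$-dimensional vectors therefore do not apply. Both matters lead to one question: *what must any protocol retain about the old samples in order to match the STSA classifier on a future task?*

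We show that, for uniformly random embeddings and in an explicit range of parameters, it must retain the embeddings themselves. Let $n$ old samples be split equally among $s$ client–stage pairs, and let the last task also have $n$ samples. Take a constant ridge coefficient, $d\log^3d\le M\le\mathrm{poly}(d)$ and $M\log M\lesssim n\le\mathrm{poly}(d)$. For protocols with excess empirical risk $\varepsilon$, the threshold is

$$n\approx\min\Big\{\frac M\varepsilon,\ \frac{sM^2}{d}\Big\}.$$

Below it, every protocol lets an attacker with unlimited computation approximate almost all old embeddings up to sign. Above it, some protocol prevents this. The first term is sharp up to constants and the second up to logarithms.

The proof has three parts. A random final task forces the protocol to estimate the old Gram matrix more precisely than its sampling fluctuation. Independence passes this precision on to the individual clients. Finally, two typical datasets with such close Gram matrices must share almost all their points, even when they have far more points than the matrices have rows.

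Under the conditions above, we make three contributions.

- We give a score that approximately recovers, up to sign, as many as $cM^2/(d\log^3d)$ random embeddings from one noisy Gram matrix (Proposition 2.1).
- We prove that reconstruction is possible for **every** sufficiently accurate protocol (Theorem 2.2), and that neither term of the threshold can be removed (Theorem 2.3).
- We determine the optimal upload up to logarithms when $M\gtrsim d\log^4d$ and $\varepsilon\lesssim1/\log M$. It is attained either by STSA or by uploading a random subsample of embeddings (Corollary 3.1).

## 2 Method

### 2.1 Problem Definition

**Data and Classifier.** There are $K$ clients and $T\ge2$ stages. The stages have disjoint class sets, each of size at least two. The backbone is frozen, so a sample is a labeled embedding $z$ in the unit ball of $\mathbb R^d$. The public matrix $R\in\mathbb R^{M\times d}$ has independent $N(0,1)$ entries, and $\phi(z)=\mathrm{ReLU}(Rz)$. Let $X$ and $Y$ stack the features and one-hot labels of all $N$ samples, and put

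$$L(W)=\frac1N\|XW-Y\|_F^2+\lambda\|W\|_F^2 .$$

The minimizer $W^\star$ is the final STSA classifier with ridge parameter $\gamma=\lambda N$. We have $L(W^\star)\le L(0)=1$ and

$$L(W)-L(W^\star)=\|H^{1/2}(W-W^\star)\|_F^2,\qquad H=X^\top X/N+\lambda I. \tag{1}$$

**Protocols.** A *holder* is a client–stage pair. The $s=K(T-1)$ holders before the last stage are *old*. They have $n_1,\dots,n_s$ samples, and $n=\sum_jn_j$. All sample sizes are public.

During its own stage, a holder may exchange any finite number of messages with the server, using public coins and independent private coins. Messages may be real-valued. The holder's data and private coins are then erased, and anything a client keeps for later counts as a message. The *transcript* $\Pi$ consists of all messages before stage $T$, together with the public coins and the server's coins.

After stage $T$, the server outputs $\widehat W$. For the given $R$ and sample sizes, the protocol is *$\varepsilon$-accurate* if $\mathbb EL(\widehat W)-L(W^\star)\le\varepsilon$ on every dataset.

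When messages are binary, the *upload* is the largest total number of bits sent by the holders. As usual, the communication so far determines who speaks next and when a message ends.

**Attacks.** An attack knows $R$ and the protocol, sees $\Pi$, and outputs a list $\widehat Z_j$ of $n_j$ unit vectors for each old holder. If $z_{j,i}$ are the old embeddings, its *recovery* is

$$\mathrm{Rec}=\frac1n\sum_{j=1}^s\sum_{i=1}^{n_j}\mathbb E\max_{\hat z\in\widehat Z_j}|\langle z_{j,i},\hat z\rangle| .$$

Fix an integer $p\ge2$ and $\delta\in(0,1/2]$. All constants are positive and depend only on $p$ and $\delta$. The constants $c,C$ may change between lines, while $c_0$ (small) and $C_0$ (large) stay fixed.

**Assumption 1 (Dimensions).** $d\ge C_0$, $d\log^3d\le M\le d^p$ and $0<\lambda\le1$.

**Assumption 2 (Old Data).** The old embeddings are independent and uniform on the unit sphere $\mathbb S$. Each old label is a fixed, known function of its embedding and its holder.

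Under Assumption 2, an attack that ignores the transcript has recovery at most

$$\omega=\sqrt{2\log(2\max\nolimits_jn_j)/d}$$

by Lemma D.2. This tends to zero for polynomial sample sizes. In contrast, $\mathrm{Rec}\ge1-\delta$ implies that an expected fraction at least $1-\sqrt\delta$ of the embeddings is found with absolute cosine at least $1-\sqrt\delta$.

Our lower bounds hold for every *regular* matrix $R$, as defined in Appendix A. Under Assumption 1, $R$ is regular with probability at least $1-\delta$ (Lemma D.1).

### 2.2 Reconstruction from a Gram Matrix

**Probe Features.** ReLU features of unrelated points are strongly correlated, so we test the Gram matrix with a different activation. Put $\beta=\delta/20$ and $\ell=16p+8$. Appendix A constructs a bounded Lipschitz function $\tau$ such that, for standard Gaussians $g,g'$ with correlation $\rho$,

$$k(\rho):=\mathbb E[\tau(g)\,\mathrm{ReLU}(g')]\quad\text{satisfies}\quad|k(\rho)-\rho^\ell|\le\tfrac{\beta}{10}\rho^\ell . \tag{2}$$

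Let $\zeta$ be uniform on $\mathbb S$, and put $\mu=\mathbb E\phi(\zeta)$ and $\Sigma=\mathbb E\phi(\zeta)\phi(\zeta)^\top$. The probe $u(z)$ is the projection of $\tau(Rz)$ onto $\mu^\perp$, with $\tau$ applied entrywise.

**Score.** For an estimate $\widehat G$ of the Gram matrix of $m$ points, define

$$q_{\widehat G}(z)=M^{-2}\,u(z)^\top(\widehat G-m\Sigma)\,u(z).$$

Set $n_*=c_0M^2/(d\log^3d)$.

**Proposition 2.1 (Gram inversion).** *Let Assumption 1 hold and let $R$ be regular. Let $z_1,\dots,z_m$ be independent and uniform on $\mathbb S$, with $1\le m\le n_*$, and put $G=\sum_i\phi(z_i)\phi(z_i)^\top$. With probability at least $1-M^{-3}$, every $\widehat G$ within spectral distance $c_0M$ of $G$ satisfies*

$$q_{\widehat G}(z_i)\ge1-\beta\ \ \text{for all }i,\qquad q_{\widehat G}(z)\le\max_i|\langle z,z_i\rangle|+\beta\ \ \text{for all }z\in\mathbb S. \tag{3}$$

*On the same event, $\widehat G$ determines all $m$ points, up to order and signs, to within distance $\sqrt\delta$.*

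**Remark 1.** When $M\gg d\log^3d$, the number of points can be far larger than the rank of $G$. The range of $G$ is then useless for identifying them. The proof is in **Appendix A**.

### 2.3 Reconstruction from Any Accurate Protocol

Our main result places no condition on the form of the statistics.

**Theorem 2.2 (Accuracy forces reconstruction).** *Let Assumptions 1–2 hold and let $R$ be regular. Suppose that the last stage has $n$ samples and that*

$$n\ge C_0M\log M,\qquad\varepsilon\le\frac{c_0M}{n},\qquad\max_jn_j\le\frac{c_0M^2}{d\log^3d}.$$

*Then every $\varepsilon$-accurate protocol admits an attack with $\mathrm{Rec}\ge1-\delta$.*

**Remark 2.** The attack draws a dataset from the conditional law of the old data given $\Pi$. It needs no list of candidates and no knowledge of any sample. It also assigns each recovered point to its holder.

**Discussion.** Theorem 2.2 does not follow by feeding an estimated Gram matrix to Proposition 2.1. Accuracy yields only an average error bound in Frobenius norm. A protocol may spend that error on deleting some points or inserting false ones.

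We instead compare the true dataset with its posterior copy. Each is marginally an i.i.d. sample, so both satisfy (3), however the protocol couples them. A true point that is missing from the copy has different scores under the two Gram matrices. The Frobenius bound controls the sum of these differences. The proof is in **Appendix B**.

### 2.4 Matching Protocols

Put $\Lambda=\log(M/(\lambda\varepsilon))$.

**Theorem 2.3 (Sharpness).** *Let Assumption 1 hold, let $R$ be regular and let $0<\varepsilon\le1$. Suppose that each stage has at most $M$ classes. For all sample sizes, there are two $\varepsilon$-accurate protocols in which each holder sends one message.*

*(a) **Subsampling** uploads at most $CMd\Lambda/(\lambda\varepsilon)$ bits in total. Under Assumption 2, every attack on it has*

$$\mathrm{Rec}\le\frac{CM}{\lambda\varepsilon n}+\omega .$$

*(b) **Rounded STSA** uploads at most $CM^2\Lambda$ bits per holder. Under Assumption 2, every attack on it has*

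$$\mathrm{Rec}\le C\sqrt{\frac{sM^2\Lambda}{nd}}+\omega .$$

**Remark 3.** For constant $\lambda$, part (a) shows that Theorem 2.2 fails once $\varepsilon$ is a large multiple of $M/n$. So, at the sample sizes of that theorem, no protocol with recovery below $1-\delta$ is more than a constant factor more accurate than one that discards 99% of the samples. Part (b) shows that the theorem fails for equal local sizes much larger than $M^2\Lambda/d$, as long as $\omega$ is small. The proof is in **Appendix C**.

## 3 Further Analysis

**Communication Overhead.** Let $\mathrm{Bits}(\varepsilon)$ be the least $b$ such that, for every choice of sample sizes, some $\varepsilon$-accurate protocol has upload at most $b$.

**Corollary 3.1 (Optimal upload).** *Under the hypotheses of Theorem 2.3, if $M\ge Cd\log^4d$ and $\varepsilon\le c/\log M$, then*

$$c\min\Big\{\frac{KTM^2}{\log^3d},\frac{Md}{\varepsilon}\Big\}\le\mathrm{Bits}(\varepsilon)\le C\Lambda\min\Big\{KTM^2,\frac{Md}{\lambda\varepsilon}\Big\}.$$

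The lower bound allows interaction within each stage and does not charge for downloads. It applies to finite-precision implementations of STSA-E, with any use of dummy clients, and of FedRAN. For constant $\lambda$, the upper bound is smaller than a single Gram matrix once $\varepsilon\gg d\Lambda/M$.

**Secure Aggregation and Memory.** Secure aggregation shows the server only a combined message from the clients of a stage. Such a protocol is covered by treating each stage as one holder, so Theorem 2.2 applies whenever each old stage has at most $n_*$ samples. Treating all old data as one holder covers the stored state of a centralized continual learner. In the range of the theorem, an accurate exemplar-free memory therefore encodes almost all the exemplars.

**Scope.** In the ResNet18 experiments of Guan et al., $M^2/d\approx4.9\times10^4$, while a CIFAR100 holder has 1000 samples on average. This only indicates the scale, since those experiments do not satisfy Assumptions 1–2 and our constants are not explicit. Our attacks recover embeddings rather than images, and we do not claim that they run in polynomial time. Accuracy is measured against the empirical objective that STSA minimizes. A method that aims only at low test error is not covered.

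## 4 Related Work

**Analytic Federated Learning.** STSA combines the random features of RanPAC (McDonnell et al., 2023) with aggregation of ridge statistics, as in Fed3R (Fanì et al., 2024). FedCOF (Goswami et al., 2025) and STSA-E estimate second moments from client means. Quadratic space lower bounds are known for regression on arbitrary vectors (Clarkson and Woodruff, 2009; Dagan et al., 2019). Xu (2026) gives memory bounds for updates whose task is revealed after compression. These bounds choose the vectors freely, whereas ours must lie in the image of a given random ReLU map.

**Attacks on Particular Statistics.** Wang et al. (2023) recover data from gradients using Hermite moments. The closest predecessor of Proposition 2.1 is Iurada et al. (2025). For smooth activations, $n=O(d)$ and $M\gg nd\log^2d$, they show that any $n$ points whose features span the training features lie near training samples. We borrow their idea of testing uniformly against high-order Hermite components, and they also identify the sign ambiguity for ReLU. Using the whole Gram matrix in place of its range raises the number of points from about $M/d$ to about $M^2/d$. Quan and Montana (2026) recover ridge statistics by probing an exact solver with new data. Our final task plays a similar role for an arbitrary approximate solver.

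**Unavoidable Disclosure.** Dinur and Nissim (2003) showed that answering enough subset-sum queries below the sampling error permits reconstruction of a binary database. Theorem 2.2 is an analogue for whole $d$-dimensional records. Correlation scores are standard in membership inference (Dwork et al., 2015), and Attias et al. (2024) show that accurate convex learners are vulnerable to them. Brown et al. (2021) construct tasks that force large mutual information between model and sample, which by itself need not permit reconstruction.

The closest predecessor of Theorem 2.2 is Levi and Dagan (2026), who reconstruct $\Omega(n)$ points from accurate convex learners. Their attack is efficient and concerns population risk, but it uses a distribution of polynomial support chosen for the learner. Ours uses one fixed continuous distribution for the old data, recovers a fraction arbitrarily close to one, and has a matching converse.

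## 5 Conclusion and Future Work

For uniformly random embeddings, polynomial width and a constant ridge coefficient, we located the sample size below which matching the STSA classifier forces reconstruction. The same threshold, multiplied by $d$, gives the optimal upload up to logarithms in the range of Corollary 3.1. It remains open whether an efficient attack reaches the scale $M^2/d$, and whether the result extends to strongly clustered embeddings.

## Impact Statement

These results indicate that aggregate feature statistics should not be presumed anonymous. The analysis is theoretical and uses no personal data.

## A Proof of Proposition 2.1

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm, $\sigma$ for ReLU and $r_a$ for the rows of $R$. Logarithms are natural. Put $\eta=\sqrt{d\log d/M}$, so that $\eta\le1/\log d$. Fix an $M^{-3}$-net $\mathcal N$ of $\mathbb S$ with $\log|\mathcal N|\le Cd\log d$. The standard inequalities we use are stated in Lemmas D.3–D.4.

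**Construction of $\tau$.** Let $h_j$ be the orthonormal Hermite polynomials, and write $\sigma=\sum_ja_jh_j$ in Gaussian $L^2$. Two integrations by parts show that $a_\ell$ is a nonzero multiple of $h_{\ell-2}(0)$. This is nonzero because $\ell$ is even.

Bounded Lipschitz functions form a dense subspace of Gaussian $L^2$. Their first $\ell$ Hermite coefficients therefore fill $\mathbb R^\ell$. Hence there are bounded Lipschitz $f_0,\dots,f_{\ell-1}$ with $\langle f_i,h_j\rangle=\mathbf 1_{i=j}$ for $i,j<\ell$. Take a bounded Lipschitz $f$ sufficiently close to $h_\ell/a_\ell$, and set

$$\tau=f-\sum_{j<\ell}\langle f,h_j\rangle f_j .$$

Then $\tau=h_\ell/a_\ell+\sum_{j\ge\ell}e_jh_j$ with $\sum_je_j^2\le(\beta/10)^2$. Since $\mathbb E[h_i(g)h_j(g')]=\mathbf 1_{i=j}\rho^j$, we obtain

$$k(\rho)=\rho^\ell+\sum_{j\ge\ell}e_ja_j\rho^j .$$

Cauchy–Schwarz and $\sum_ja_j^2=1/2$ give (2). In particular, $0\le k(\rho)\le2\rho^\ell$, and for every $z\in\mathbb S$,

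$$\mathbb Ek(\langle z,\zeta\rangle)\le Cd^{-\ell/2}\le CM^{-8}. \tag{4}$$

Boundedness of $\tau$ gives $\|u(z)\|\le C\sqrt M$.

**Regular Matrices.** For $z,w\in\mathbb S$, put

$$\xi(z,w)=\frac1M\langle u(z),\phi(w)\rangle-k(\langle z,w\rangle).$$

We call $R$ *regular* if the following hold, with the constants of Lemma D.1.

- **(R1)** $\|R\|\le3\sqrt M$ and $\Sigma\succeq cI$.
- **(R2)** $|\xi(z,w)|\le C\eta$ and $\|\xi(z,\zeta)\|_{\psi_2}\le C\sqrt{(\log d)/M}$ for all $z,w\in\mathbb S$.
- **(R3)** $\mathbb E\big(u(\zeta)^\top\Sigma u(\zeta)\big)^2\le CM^2$.

These constants are chosen after $\tau$. We then choose $c_0$, and finally $C_0$.

*Proof.* **Step 1: the signal.** Except with probability $2m^2e^{-\sqrt d/2}$, we have $|\langle z_i,z_{i'}\rangle|\le d^{-1/4}$ for all $i\ne i'$. On this event, the matrix of inner products of the unit tensors $z_i^{\otimes\ell/2}$ has off-diagonal row sums at most

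$$md^{-\ell/8}\le d^{2p}d^{-2p-1}=1/d.$$

Its norm is therefore at most $1+1/d$. For $z\in\mathbb S$, write $\rho_i=\langle z,z_i\rangle$. Then

$$\sum_i\rho_i^\ell=\sum_i\langle z^{\otimes\ell/2},z_i^{\otimes\ell/2}\rangle^2\le1+1/d .$$

With (2), this gives $\sum_ik(\rho_i)\le4$ and

$$\sum_ik(\rho_i)^2\le(1+\beta/10)^2(1+1/d)\max_i\rho_i^\ell\le\max_i|\rho_i|+\beta/2. \tag{5}$$

If $z$ is one of the samples, the left side is at least $k(1)^2\ge1-\beta/2$.

**Step 2: the noise.** Abbreviate $k_\zeta=k(\langle z,\zeta\rangle)$ and $\xi_\zeta=\xi(z,\zeta)$. Expanding the score gives

$$q_G(z)-\sum_ik(\rho_i)^2=2\sum_ik(\rho_i)\xi(z,z_i)-m\,\mathbb E[k_\zeta^2+2k_\zeta\xi_\zeta]+S(z),$$

where $S(z)=\sum_i\big(\xi(z,z_i)^2-\mathbb E\xi_\zeta^2\big)$. By (R2) and Step 1, the first term is at most $C\eta$ in absolute value. By (4), the second is at most $CmM^{-8}$.

By (R2), the summands of $S(z)$ have sub-exponential norm at most $C(\log d)/M$. Apply Bernstein's inequality with $t=Cd\log d$ and take a union bound over $\mathcal N$. Except with probability $e^{-d}$,

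$$\max_{z\in\mathcal N}|S(z)|\le\frac{C\log d}{M}\Big(\sqrt{md\log d}+d\log d\Big)\le C\sqrt{c_0}+\frac{C}{\log d}.$$

The function $\xi(\cdot,w)$ is bounded and $C$-Lipschitz, because $\tau$ is Lipschitz and $\|R\|\le3\sqrt M$. Passing from $\mathcal N$ to $\mathbb S$ therefore costs at most $CmM^{-3}\le C/M$. Replacing $G$ by $\widehat G$ costs at most $M^{-2}\|u(z)\|^2c_0M\le Cc_0$.

For small $c_0$ and large $C_0$, all these errors sum to at most $\beta/2$, and the two failure probabilities sum to at most $M^{-3}$. Together with Step 1, this proves (3).

**Step 3: decoding.** Choose a maximal subset of $\{z\in\mathbb S:q_{\widehat G}(z)\ge1-\beta\}$ whose pairwise inner products are at most $1/2$ in absolute value. By (3), each chosen point is within $2\sqrt\beta\le\sqrt\delta$ of some $\pm z_i$.

Two points this close to the same $\pm z_i$ have absolute inner product at least $1-8\beta>1/2$, so they cannot both be chosen. If no chosen point were close to $\pm z_i$, then $z_i$ would have absolute inner product at most $d^{-1/4}+2\sqrt\beta\le1/2$ with every chosen point. By (3), it could then be added, contradicting maximality. Thus exactly one point is chosen for each sample. ∎

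## B Proof of Theorem 2.2

*Proof.* Let $Z=(Z_1,\dots,Z_s)$ be the old embeddings. Let $G_j$ be the Gram matrix of holder $j$, and put $G=\sum_jG_j$. Set

$$B=\Sigma+\lambda I.$$

By (R1) and $\lambda\le1$, we have $cB\preceq\Sigma\preceq B$. Moreover, both $\Sigma^{-1/2}\phi(z)$ and $B^{-1/2}\phi(z)$ have norm at most $C\sqrt M$.

Call a Gram matrix $A$ of $n$ points *balanced* if $\frac12\Sigma\preceq A/n\preceq\frac32\Sigma$. By Lemma D.4, the Gram matrix of $n$ uniform points fails to be balanced with probability at most $\theta=2Me^{-cn/M}$. Since $n\ge C_0M\log M$, we have $n\theta\le1/M$.

**Step 1: the final task.** Fix points $z'_1,\dots,z'_n\in\mathbb S$ whose Gram matrix $G'$ is balanced. These are the embeddings of the last stage. Put $x_i=B^{-1/2}\phi(z_i')$. These vectors are nonzero, since (R2) gives $\langle u(z),\phi(z)\rangle>0$ for all $z\in\mathbb S$.

Draw $g\sim N(0,I_M)$ independently of everything else. Assign $z_i'$ to one of two new classes, $+$ and $-$, according to $y_i=\operatorname{sign}\langle g,x_i\rangle$.

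The matrix $H=(G+G')/(2n)+\lambda I$ does not depend on $g$. Its whitened version $J=B^{-1/2}HB^{-1/2}$ always satisfies $J\succeq I/4$. If $G$ is balanced, then also $J\preceq3I/2$.

Let $w^\star$ be the $+$ column of $W^\star$ minus its $-$ column, and define $\hat w$ from $\widehat W$ in the same way. No old sample belongs to either class, so

$$B^{1/2}w^\star=J^{-1}\frac1{2n}\sum_iy_ix_i .$$

By (1) and accuracy, the vector $U=B^{1/2}(\hat w-w^\star)$ satisfies

$$\mathbb E\|U\|^2\le4\,\mathbb E\|H^{1/2}(\hat w-w^\star)\|^2\le8\varepsilon. \tag{6}$$

**Step 2: the transcript estimates $J^{-1}$.** Since $\mathbb E[y_ig]=\sqrt{2/\pi}\,x_i/\|x_i\|$, we have

$$\Gamma:=\mathbb E\Big[\frac1{2n}\sum_iy_ix_ig^\top\Big]=\frac{1}{n\sqrt{2\pi}}\sum_i\frac{x_ix_i^\top}{\|x_i\|}\succeq\frac{c}{\sqrt M}I .$$

The last step uses $\|x_i\|\le C\sqrt M$ and $G'/n\succeq\Sigma/2\succeq cB$. Define

$$Q=\mathbb E[B^{1/2}\hat w\,g^\top\mid\Pi]\,\Gamma^{-1}.$$

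The output is a function of $\Pi$, $g$ and the private coins of the last stage. The last two are independent of $(Z,\Pi)$. Hence

$$\mathbb E[Ug^\top\mid Z,\Pi]=(Q-J^{-1})\Gamma .$$

The coordinates of $g$ are orthonormal in $L^2$. Bessel's inequality, applied to each coordinate of $U$, bounds the squared Frobenius norm of the left side by $\mathbb E[\|U\|^2\mid Z,\Pi]$. With (6), we obtain

$$\mathbb E\|Q-J^{-1}\|_F^2\le CM\varepsilon. \tag{7}$$

**Step 3: the posterior copy has nearby Gram matrices.** The attack outputs an independent draw $Z^\circ$ from the conditional law of $Z$ given $\Pi$. Then $(Z^\circ,\Pi)$ has the same law as $(Z,\Pi)$. Mark quantities computed from $Z^\circ$ by a circle. Since $Q$ is a function of $\Pi$, (7) also holds for $J^\circ$. Therefore

$$\mathbb E\|J^{-1}-(J^\circ)^{-1}\|_F^2\le CM\varepsilon.$$

Put $\Delta_j=B^{-1/2}(G_j-G_j^\circ)B^{-1/2}$ and $\Delta=\sum_j\Delta_j$. Then

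$$\Delta=2n(J-J^\circ)=2nJ\big((J^\circ)^{-1}-J^{-1}\big)J^\circ .$$

When $G$ and $G^\circ$ are both balanced, we use $\|J\|,\|J^\circ\|\le3/2$. The other case has probability at most $2\theta$, and there we use $\|\Delta\|_F\le CnM$. This gives

$$\mathbb E\|\Delta\|_F^2\le Cn^2M(\varepsilon+M\theta).$$

Next, $Z_1,\dots,Z_s$ are independent given $\Pi$. This is the rectangle property of protocols (Bar-Yossef et al., 2004). To see it, regard each holder's private coins as part of its input. The inputs are independent initially. Given the past, each message is a function of at most one input, so conditioning on it preserves independence.

The matrices $\Delta_j$ are therefore conditionally independent with conditional mean zero. The cross terms vanish, and

$$\sum_j\mathbb E\|\Delta_j\|_F^2=\mathbb E\|\Delta\|_F^2\le Cn^2M(\varepsilon+M\theta). \tag{8}$$

**Step 4: nearby Gram matrices force shared points.** Fix a nonempty old holder $j$, and put $\rho_{j,i}=\max_{i'}|\langle z_{j,i},z^\circ_{j,i'}\rangle|$. Each of $Z_j$ and $Z_j^\circ$ is marginally a uniform sample of size $n_j\le n_*$. Hence (3) holds for both, except with probability $2M^{-3}$.

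The second inequality in (3) holds for all $z$. We may thus apply it to $G_j^\circ$ at the point $z_{j,i}$, although the two are dependent. Combining it with the first inequality for $G_j$ gives

$$1-\rho_{j,i}\le2\beta+q_{G_j}(z_{j,i})-q_{G_j^\circ}(z_{j,i}).$$

On the exceptional event, both scores are at most $Cn_j\le CM^2$ in absolute value.

Let $v(z)=B^{1/2}u(z)$ and $V_j=\sum_iv(z_{j,i})v(z_{j,i})^\top$. Summing over $i$ and taking expectations yields

$$\sum_i\mathbb E(1-\rho_{j,i})\le n_j(2\beta+C/M)+M^{-2}\,\mathbb E\operatorname{tr}(\Delta_jV_j). \tag{9}$$

Because $\mathbb E\Delta_j=0$, we may replace $V_j$ by $V_j-\mathbb EV_j$ in the last term. We have $\|v\|^2=u^\top\Sigma u+\lambda\|u\|^2$. Independence of the samples and (R3) then give

$$\mathbb E\|V_j-\mathbb EV_j\|_F^2\le n_j\mathbb E\|v(\zeta)\|^4\le Cn_jM^2 .$$

By Cauchy–Schwarz, the last term of (9) is at most $CM^{-1}\sqrt{n_j\mathbb E\|\Delta_j\|_F^2}$. Sum over $j$, apply Cauchy–Schwarz again, and use (8):

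$$1-\mathrm{Rec}\le2\beta+\frac CM+\frac{C}{M\sqrt n}\Big(\sum_j\mathbb E\|\Delta_j\|_F^2\Big)^{1/2}\le2\beta+\frac CM+C\sqrt{\frac{n\varepsilon}{M}+n\theta}.$$

Here $2\beta=\delta/10$, $n\varepsilon/M\le c_0$ and $n\theta\le1/M$. The right side is at most $\delta$ for small $c_0$ and large $C_0$. ∎

## C Proofs of Theorem 2.3 and Corollary 3.1

*Proof of Theorem 2.3(a).* Put $\kappa=9M/\lambda$, so that $\|\phi(z)\|^2\le\kappa\lambda$ on the unit ball. Let

$$m=\lceil20\kappa/\varepsilon\rceil,\qquad\nu=\varepsilon/(20\sqrt\kappa).$$

The public coins select $m$ independent uniform indices among the $N$ samples. For each index, its holder sends the label and a nearest point in a $\nu$-net of the unit ball. This takes $O(d\log(3/\nu)+\log M)=O(d\Lambda)$ bits per index.

Let $(\phi_i,y_i)$ be the resulting features and one-hot labels. The server outputs the minimizer $\widehat W$ of

$$\frac1{m+1}\sum_{i=1}^m\|W^\top\phi_i-y_i\|^2+\lambda\|W\|_F^2 .$$

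We bound its risk by the standard leave-one-out argument (Zhang, 2003). Let $\widetilde L$ be the objective $L$ with all embeddings rounded to the net. Draw one more index, giving $(\phi_0,y_0)$, and let $V$ be the minimizer when the sum starts at $i=0$. Put

$$e=y_0-V^\top\phi_0,\qquad A=\sum_{i=1}^m\phi_i\phi_i^\top+(m+1)\lambda I,\qquad t=\frac{\kappa}{m+1}.$$

The normal equations give $V-\widehat W=A^{-1}\phi_0e^\top$. Consequently, both $\|(V-\widehat W)^\top\phi_0\|$ and $\sqrt\lambda\|V-\widehat W\|_F$ are at most $t\|e\|$. By the triangle inequality,

$$\|y_0-\widehat W^\top\phi_0\|^2+\lambda\|\widehat W\|_F^2\le(1+2t)^2\big(\|e\|^2+\lambda\|V\|_F^2\big).$$

The left side has expectation $\mathbb E\widetilde L(\widehat W)$. By symmetry, the expectation of the last bracket is the expected minimum of the empirical objective on $m+1$ samples. This is at most $\min\widetilde L$.

Rounding changes $\sqrt{L(W)}$ by at most

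$$3\sqrt M\nu\|W\|_F\le\sqrt\kappa\,\nu\min\Big\{\sqrt{L(W)},\sqrt{\widetilde L(W)}\Big\}.$$

Since $L(W^\star)\le1$, it follows that

$$\mathbb EL(\widehat W)\le(1+2t)^2(1+\sqrt\kappa\,\nu)^4L(W^\star)\le e^{0.4\varepsilon}L(W^\star)\le L(W^\star)+\varepsilon .$$

Given the public coins, an unselected embedding is independent of the transcript. Its expected score in the definition of recovery is at most $\omega$, by the single-sample bound in the proof of Lemma D.2. At most $m$ embeddings are selected, so $\mathrm{Rec}\le m/n+\omega$. ∎

*Proof of Theorem 2.3(b).* Each nonempty holder divides its Gram matrix and its matrix of class sums by its sample size. It rounds the entries, which lie in $[0,9M]$, to multiples of

$$\nu=\sqrt{\varepsilon\lambda^3/(160M^3)}.$$

This takes $O(M^2\Lambda)$ bits. By weighted averaging, the server obtains estimates $\widehat H$ and $\widehat D$ of $H$ and $D=X^\top Y/N$. Each has Frobenius error at most $M\nu\le\lambda/2$. The server outputs $\widehat W=\widehat H^{-1}\widehat D$.

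We have $\widehat H\succeq\lambda I/2$, $\|W^\star\|_F\le\lambda^{-1/2}$ and

$$\widehat W-W^\star=\widehat H^{-1}\big[(\widehat D-D)-(\widehat H-H)W^\star\big].$$

Hence $\|\widehat W-W^\star\|_F\le4M\nu\lambda^{-3/2}$. Since $\|H\|\le10M$, the excess risk (1) is at most $160M^3\nu^2/\lambda^3=\varepsilon$. Lemma D.2 with $b=CsM^2\Lambda$ bounds the recovery. ∎

*Proof of Corollary 3.1.* Theorem 2.3 gives the upper bound. For the lower bound, take

$$n=\min\{\lfloor c_0M/\varepsilon\rfloor,\ s\lfloor n_*\rfloor\}.$$

Give each old holder at most $n_*$ of these samples, and give the last stage $n$ samples. The conditions on $M$ and $\varepsilon$ ensure that $n\ge C_0M\log M$.

Theorem 2.2 provides an attack with $\mathrm{Rec}\ge1/2$. By Lemma D.2, the upload $b$ satisfies

$$b\log2\ge n\big(d/8-\log(2M^2)\big)\ge nd/16 .$$

Since $s\ge KT/2$, the claim follows. ∎

## D Auxiliary Lemmas

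**Lemma D.1.** *There are constants in (R1)–(R3) such that, under Assumption 1, $R$ is regular with probability at least $1-\delta$.*

*Proof.* **(R1).** By Lemma D.3, the following hold with probability tending to one as $d\to\infty$:

- $\|R\|\le3\sqrt M$;
- $\|r_a\|^2\ge d/2$ for all $a$;
- the directions $\bar r_a=r_a/\|r_a\|$ satisfy $|\langle\bar r_a,\bar r_b\rangle|\le d^{-1/4}$ for all $a\ne b$.

On this event, $\mu_a=\frac12\|r_a\|\,\mathbb E|\zeta_1|\ge c$, so $\|\mu\|^2\ge cM$. By homogeneity of $\sigma$ and the Hermite expansion,

$$\Sigma_{ab}=\frac{\|r_a\|\|r_b\|}{d}\sum_ja_j^2\langle\bar r_a,\bar r_b\rangle^j .$$

Every matrix $(\langle\bar r_a,\bar r_b\rangle^j)_{a,b}$ is positive semidefinite. For $j=\ell$, the diagonal is one and the off-diagonal row sums are at most $Md^{-\ell/4}\le1/2$. Hence $\Sigma\succeq(a_\ell^2/4)I$.

**(R2).** Put $\xi_0(z,w)=M^{-1}\langle\tau(Rz),\phi(w)\rangle-k(\langle z,w\rangle)$. For fixed $z,w$, this is an average of $M$ independent centered variables with sub-Gaussian norm at most $C$. Also,

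$$|\tau(\langle r_a,z\rangle)|\,\big|\sigma(\langle r_a,w\rangle)-\sigma(\langle r_a,w'\rangle)\big|\le C|\langle r_a,w-w'\rangle| .$$

So the summands of $\xi_0(z,w)-\xi_0(z,w')$ have sub-Gaussian norm at most $C\|w-w'\|$.

Apply Hoeffding's inequality with $t=Cd\log d$ to all pairs and triples in $\mathcal N$. When $\|R\|\le3\sqrt M$, the function $\xi_0$ is $C$-Lipschitz in each argument, so the bounds extend from the net. With probability tending to one, all $z,w,w'\in\mathbb S$ satisfy

$$|\xi_0(z,w)|\le C\eta,\qquad|\xi_0(z,w)-\xi_0(z,w')|\le C\eta\|w-w'\|+CM^{-3}. \tag{10}$$

Write $u(z)=\tau(Rz)-\alpha(z)\mu$, where

$$\alpha(z)=\frac{\langle\tau(Rz),\mu\rangle}{\|\mu\|^2}=\frac{M}{\|\mu\|^2}\,\mathbb E\big[k(\langle z,\zeta\rangle)+\xi_0(z,\zeta)\big].$$

By (4) and (10), $|\alpha(z)|\le C\eta$. Now $\xi(z,w)=\xi_0(z,w)-\alpha(z)\langle\mu,\phi(w)\rangle/M$, and $w\mapsto\langle\mu,\phi(w)\rangle/M$ is bounded by $C$ and $C$-Lipschitz. Thus (10) also holds for $\xi$.

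It follows that $\xi(z,\cdot)$ is uniformly within $CM^{-3}$ of the $C\eta$-Lipschitz function

$$w\mapsto\inf_{w'\in\mathbb S}\big\{\xi(z,w')+C\eta\|w-w'\|\big\}.$$

Since $u(z)\perp\mu$, we have $|\mathbb E\xi(z,\zeta)|=\mathbb Ek(\langle z,\zeta\rangle)\le CM^{-8}$. Concentration on the sphere now gives

$$\|\xi(z,\zeta)\|_{\psi_2}\le C\eta/\sqrt d+CM^{-3}\le C\sqrt{(\log d)/M}.$$

**(R3).** On the event used for (R1), $|\langle\mu,\phi(w)\rangle|\le C\|\mu\|^2$. Therefore

$$|\langle u(z),\phi(w)\rangle|\le|\langle\tau(Rz),\phi(w)\rangle|+C|\langle\tau(Rz),\mu\rangle| .$$

By Jensen's inequality, $u(z)^\top\Sigma u(z)\le C\,\mathbb E_\zeta\langle\tau(Rz),\phi(\zeta)\rangle^2$. The left side of (R3) is thus at most $CF(R)$, where

$$F(R)=\mathbb E_{\zeta,\zeta'}\langle\tau(R\zeta'),\phi(\zeta)\rangle^4$$

and $\zeta'$ is an independent copy of $\zeta$.

For fixed $\zeta,\zeta'$ and random $R$, this inner product is a sum of $M$ independent variables with mean $k(\langle\zeta,\zeta'\rangle)$ and bounded fourth moments. By (4),

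$$\mathbb E_RF(R)\le CM^2+CM^4\,\mathbb Ek(\langle\zeta,\zeta'\rangle)^4\le CM^2 .$$

Markov's inequality gives $F(R)\le CM^2$, with a larger constant, except with probability $\delta/2$. The other failure probabilities sum to at most $\delta/2$ for large $d$. ∎

**Lemma D.2.** *Under Assumption 2, if the old holders upload at most $b$ bits, then every attack satisfies*

$$\mathrm{Rec}^2\le\frac{2b\log2}{nd}+\omega^2 .$$

*Proof.* We follow the argument of Russo and Zou (2016). Let $\rho_{j,i}=\max_{\hat z\in\widehat Z_j}|\langle z_{j,i},\hat z\rangle|$ and let $t>0$. If $z_{j,i}$ were independent of $\widehat Z_j$, Lemma D.3(c) would give $\mathbb Ee^{t\rho_{j,i}}\le2n_je^{t^2/(2d)}$. The Donsker–Varadhan inequality and data processing therefore give the single-sample bound

$$t\,\mathbb E\rho_{j,i}\le I(z_{j,i};\Pi)+\log(2n_j)+\frac{t^2}{2d}.$$

The samples are independent, so $\sum_{j,i}I(z_{j,i};\Pi)\le I(Z;\Pi)$. Given the public and server coins, $\Pi$ takes at most $2^b$ values, so $I(Z;\Pi)\le b\log2$. Average over the samples and optimize $t$. ∎

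**Lemma D.3 (standard; see Vershynin, 2018, Chapters 2–5 and 7).** *The following hold with absolute constants.*

*(a) Let $\xi_1,\dots,\xi_m$ be independent and centered. If their sub-Gaussian norms are at most $A$, then $|\sum_i\xi_i|\le CA\sqrt{mt}$ with probability at least $1-2e^{-t}$ (Hoeffding). If their sub-exponential norms are at most $A$, the same holds with the bound $CA(\sqrt{mt}+t)$ (Bernstein).*

*(b) If $f$ is $A$-Lipschitz on $\mathbb S$, then $\|f(\zeta)-\mathbb Ef(\zeta)\|_{\psi_2}\le CA/\sqrt d$.*

*(c) We have $\mathbb E\zeta_1^{2j}=(2j-1)!!/\big(d(d+2)\cdots(d+2j-2)\big)$. Consequently, $\mathbb Ee^{t\zeta_1}\le e^{t^2/(2d)}$, $\Pr(|\zeta_1|>t)\le2e^{-dt^2/2}$ and $\mathbb E|\zeta_1|\ge c/\sqrt d$.*

*(d) We have $\Pr(\|R\|>\sqrt M+\sqrt d+t)\le2e^{-ct^2}$.*

*(e) For $0<\nu\le1$, the unit ball and the unit sphere have $\nu$-nets of size at most $(3/\nu)^d$.*

**Lemma D.4 (Tropp, 2012, Theorem 1.1).** *Let $x_1,\dots,x_n\in\mathbb R^M$ be independent, with $\mathbb Ex_ix_i^\top=I$ and $\|x_i\|^2\le A$. Then, with probability at least $1-2Me^{-n/(10A)}$,*

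$$\frac12I\preceq\frac1n\sum_ix_ix_i^\top\preceq\frac32I .$$
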